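\documentclass{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{informal}{Results (informal)}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\err}{err}

\title{Depth and interaction order separate\\ Boltzmann machines unconditionally}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinhart and De les Coves showed that deep Boltzmann machines efficiently approximate
distributions that shallow models cannot, provided that the polynomial hierarchy does not
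collapse and that weights have short descriptions. They also ordered shallow models by
interaction order, for exact simulation with small weights. We prove both separations for
approximation of visible marginals to arbitrary precision, with no complexity assumption and
no restriction on the weights. (i) An explicit distribution on $n$ spins, which a deep
Boltzmann machine approximates with $O(n)$ hidden spins, requires size $2^{\Omega(n^{1/3})}$
from shallow systems of any interaction order. The same bound holds for their Ising target
after an arbitrarily small explicit perturbation of its couplings. (ii) For every $k\geq2$,
replacing one hidden spin with $(k+1)$-body interactions can require more than $2^{n/(3k)}/n$
hidden spins with $k$-body interactions. (iii) For random target weights, the shallow size must
grow at least linearly in the number of precision bits until it reaches these bounds. The proofs
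compare spaces of derivatives with respect to the weights of the target.
\end{abstract}

\section{Introduction}

Restricted Boltzmann machines (RBMs) and deep Boltzmann machines (DBMs) can approximate every
distribution on binary spins \cite{LB}, so they can differ only in the size that they need.
Reinhart and De les Coves \cite{RD} call an approximation \emph{efficient} if its size is bounded
by a polynomial that does not depend on the error. They characterize the models of maximal
efficient reach, which include DBMs, and show that shallow models fall short of them. They also
show that the efficient simulation reach of shallow models grows strictly with the interaction
order.

Both lower bounds rest on assumptions. The first needs the non-collapse of the polynomial
hierarchy and a bound on the bit length of the weights. The second needs weights of polynomial
magnitude and precision, and it concerns effective energies instead of distributions. The outlook
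of \cite{RD} leaves the role of these assumptions open. We ask:
\begin{quote}
\emph{Can deep and shallow marginals be separated without any assumption?}\hfill(Q1)

\emph{Do shallow marginals form a hierarchy when the weights are arbitrary?}\hfill(Q2)
\end{quote}
For efficient approximation as just defined, our answers are:
\begin{quote}
\emph{Yes, even if the interaction order grows with the system.}\hfill(A1)

\emph{Yes, and consecutive levels are exponentially far apart.}\hfill(A2)
\end{quote}

\paragraph{Statement of results.}
Our targets have the form
\begin{equation}\label{eq:target}
q_{\cA,t}(v)\;\propto\;\cosh\Big(\sum_{A\in\cA}t_A\prod_{i\in A}v_i\Big),
\qquad v\in\{-1,+1\}^n,
\end{equation}
where $\cA$ is an explicit family of subsets of $[n]$. In (i) and (ii) almost every $t$ works, and so
do the explicit weights $1/\sqrt2,\,1/\sqrt3,\,1/\sqrt5,\dots$, running through the primes. The
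approximating systems may have arbitrary real weights.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Separation between deep and shallow models.}
There is a target that DBMs of depth $3$ with $O(n)$ hidden spins approximate to arbitrary
precision, whereas shallow systems of any interaction order need size $2^{\Omega(n^{1/3})}$
(Theorem~\ref{thm:depth}). The lower bound also holds for the Ising target of \cite{RD} once its
couplings are slightly perturbed (Theorem~\ref{thm:ising}).

\item \textbf{Separation hierarchy for shallow models.}
For $k\geq2$ and $n\geq6k$ there is a $(k+1)$-local system with one hidden spin whose marginal is not
a limit of marginals of shallow $k$-local systems with at most $2^{n/(3k)}/n$ hidden spins
(Theorem~\ref{thm:hierarchy}). Between sufficiently distant constant orders the bound becomes
$2^{(1-\eta)n}$ for any $\eta>0$, so the exponent is essentially optimal (Theorem~\ref{thm:full}).

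\item \textbf{Finite precision.}
For random $t$, reaching error $\varepsilon$ on these targets $q_{\cA,t}$ requires, with probability at
least $1-\varepsilon^{1/(4n)}$, either the resources above or size
$\Omega(\log(1/\varepsilon)/n^2)-|\cA|$ (Theorem~\ref{thm:finite}).
\end{enumerate}
These results concern marginals. They do not remove the assumptions from the simulation results
of \cite{RD}, and they give no superpolynomial bound at error $2^{-\mathrm{poly}(n)}$.

\paragraph{Comparison with previous work.}
Result (i) turns the conditional superpolynomial separations of \cite[Sections 4.4 and 4.5]{RD},
which extend work of Gao and Duan \cite{GD}, into unconditional stretched-exponential ones. Result
(ii) is a counterpart for marginals of \cite[Section 5]{RD}. That section builds on Martens et al.\
\cite{MCPZ}, whose inner product lower bound for RBMs depends on the magnitude of the weights.
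Comparing dimensions of models \cite{CMS} needs no such restriction, but it yields only polynomial
bounds for targets with polynomially many parameters.

Two recent works allow arbitrary weights in related settings. Tomar \cite{To}, relying on a theorem
about the asymptotic spectrum of tensors, obtains exponential lower bounds for exact sums of ReLUs
of linear forms. These apply to the effective energies of RBMs. Krishnan and Mossel \cite{KM} prove
depth lower bounds for ReLU networks with binary inputs and exact real outputs. Both results concern
piecewise linear networks, not marginals.

Our measure adapts partial derivative spaces \cite{NW} and their shifted version \cite{Ka} from
arithmetic circuit complexity. Here the derivatives are taken in the weights of the target, while the
shifts act on the visible spins. Showing that an explicit family escapes a model with more parameters
is the viewpoint of Raz's elusive functions \cite{Ra}. Controlling derivatives by B\'ezout's
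inequality is in the spirit of Yomdin \cite{Yo}. The gadgets in Lemma~\ref{lem:deep} are standard.

\paragraph{Structure of the paper.}
Section~\ref{sec:basics} introduces the models and targets, and Section~\ref{sec:criterion} proves a
general lower bound criterion. Sections~\ref{sec:depth} and~\ref{sec:order} apply it to depth and to
interaction order. Section~\ref{sec:end} concludes. One technical proof is deferred to
Appendix~\ref{app}.

\section{Spin systems and target families}\label{sec:basics}

We first recall the setting of \cite{RD}. We then define the targets and show that DBMs
approximate them.

\subsection{Shallow systems and approximation}

A \emph{spin system} $T$ is a hypergraph on spins with values $\pm1$, with a real local energy
function on each hyperedge. Its Hamiltonian $H_T$ is the sum of these functions, and its \emph{size}
is $|T|=\sum_e2^{|e|}$. There are $n$ visible spins $v$ and $m$ hidden spins $h$. We assume that there
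is at least one hyperedge and that each hidden spin lies in one. The unnormalized marginal is
$p_T^*(v)=\sum_he^{-H_T(v,h)}$.

The system is \emph{$k$-local} if each hyperedge has at most $k$ spins, and \emph{shallow} if each
contains at most one hidden spin. A system of size at most $s$ is $\lfloor\log_2s\rfloor$-local and
has at most $s$ hidden spins. A DBM of depth $3$ has a visible layer and two hidden layers, with
fields and with pair couplings between adjacent layers.

Write $\pi_A(v)=\prod_{i\in A}v_i$. These functions are orthonormal for the uniform distribution, and
$\pi_A\pi_B=\pi_{A\sd B}$, where $\sd$ is the symmetric difference. For a shallow system,
expanding the local energies gives $H_T=-P_0(v)-\sum_{i=1}^mh_iP_i(v)$. Put $\psi=\log\cosh$. Then
$\log p_T^*$ equals, up to a constant,
\begin{equation}\label{eq:shallow}
F_\theta=P_0+\sum_{i=1}^m\psi(P_i),\qquad P_i=\sum_{A\in\cE_i}\theta_{i,A}\,\pi_A .
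\end{equation}
We call $(\cE_0,\dots,\cE_m)$ the \emph{architecture}. We always include $\emptyset$ in $\cE_0$, so
that additive constants are absorbed into $\theta$. There are at most $|T|$ parameters. If $T$ is
$k$-local, then $\deg P_0\leq k$ and $\deg P_i\leq k-1$ for $i\geq1$.

\begin{definition}[approximation]
The \emph{error} of $T$ on $G\colon\{-1,+1\}^n\to\R$ is
$\err(T,G)=\min_{c\in\R}\|\log p_T^*-G-c\|_\infty$. A class of systems \emph{approximates $G$ to
arbitrary precision} if the infimum of this error over the class is zero.
\end{definition}

This is equivalent to approximating $e^G$ to arbitrary relative precision up to a common factor. It
is also equivalent to approximating the distribution $q\propto e^G$ to arbitrary uniform relative
precision. These are the two approximation tasks of \cite{RD}, so we use the same phrase for $G$,
$e^G$ and $q$.

\subsection{Target families}

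\begin{definition}[linear family, generic weights]
A \emph{linear family} with $r$ parameters is a family
\[
G_t(v)=\log\sum_h\exp\Big(\sum_{a=1}^rt_a\,c_a(v,h)\Big),\qquad t\in\R^r,
\]
where $h$ ranges over a finite set and $c_a(v,h)\in\{-1,0,1\}$. A point $t$ is \emph{generic} if
$e^{t_1},\dots,e^{t_r}$ are algebraically independent over $\Q$.
\end{definition}

Almost every $t$ is generic. By the Lindemann--Weierstrass theorem \cite[Theorem 1.4]{Ba}, so is
every tuple of real algebraic numbers that are linearly independent over $\Q$. If $p_a$ is the $a$th
prime, examples are $t_a=1/\sqrt{p_a}$, and $t_a=1+\delta\sqrt{p_a}$ for rational $\delta\neq0$.

For a family $\cA$ of subsets of $[n]$ with $\emptyset\in\cA$, define
\[
Q_t=\sum_{A\in\cA}t_A\pi_A,\qquad G^{\cA}_t=\log(2\cosh Q_t).
\]
This is a linear family with $|\cA|$ parameters, and its distributions are those in
\eqref{eq:target}. They are the marginals of the Hamiltonian $-hQ_t(v)$, which has one hidden spin.

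\begin{lemma}[realization by DBMs]\label{lem:deep}
Let $H=-\sum_at_a\pi_{C_a}(v,h)$, where the $C_a$ are nonempty sets of spins that cover the hidden
spins, and let $L=\sum_a|C_a|$.
\begin{enumerate}[label=(\alph*)]
\item There are at most $2L$ further spins $y$, a quadratic polynomial $U(v,h,y)\geq0$ and spins $z_a$
among $v,h,y$, all independent of $t$, with the following property. For each $(v,h)$ there is exactly
one $y$ with $U=0$, and for it $z_a=\pi_{C_a}(v,h)$ for all $a$.
\item DBMs of depth $3$ with $O(L)$ hidden spins approximate the marginal of $H$ to arbitrary precision.
\end{enumerate}
\end{lemma}

\begin{proof}
Given spins $x,x'$, the expression $(x+x'+z+2u-1)^2$ vanishes for exactly one pair of spins $(z,u)$,
and then $z=xx'$. Compute each $\pi_{C_a}$ by a chain of $|C_a|-1$ such gadgets and let $U$ be their
sum. This proves (a).

As $\Lambda\to\infty$, the marginal of $\Lambda U-\sum_at_az_a$ converges to that of $H$. Replace each
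pair term $Jxx'$ by $\gamma g(x-\operatorname{sgn}(J)x')$, where $g$ is a new spin and
$\cosh2\gamma=e^{2|J|}$. Summing over $g$ returns $e^{-Jxx'}$ up to a constant factor. The $O(L)$ spins
$g$ form the first hidden layer, and $h,y$ form the second.
\end{proof}

\section{A criterion that excludes shallow approximations}\label{sec:criterion}

We assign a rank to a target family and compare it with the rank that shallow systems can supply.

\begin{informal}
If the rank of the targets is too large, then no generic target is a limit of shallow marginals
(Theorem~\ref{thm:criterion}), and a random target stays a quantified distance away from them
(Theorem~\ref{thm:finite}).
\end{informal}

\subsection{Shifted derivative spaces}

For families of subsets of $[n]$, write $\cA\sd\cB=\{A\sd B:A\in\cA,\ B\in\cB\}$. Let $\cA^{(j)}$ be
$\cA\sd\cdots\sd\cA$ with $j$ factors, and let $\cD_d=\{A\subseteq[n]:|A|\leq d\}$.

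\begin{definition}[obstruction]\label{def:obstruction}
A \emph{test} consists of an integer $2\leq j\leq n$ and a nonempty family $\cB$ of subsets of $[n]$. The
\emph{rank} of a smooth family $G$ at $t$ is
\[
R_t(G)=\dim\operatorname{span}\{\pi_B\cdot\partial^\alpha G_t:\ B\in\cB,\ |\alpha|=j\},
\]
where derivatives are taken in $t$ and the results are regarded as functions of $v$. For $k\geq2$, a
linear family is \emph{$(k,m)$-obstructed} if, for some test and some $t$,
\begin{equation}\label{eq:gap}
R_t(G)>(mj+1)\,|\cB\sd\cD_{j(k-1)}|.
\end{equation}
\end{definition}

\begin{lemma}[rank of shallow families]\label{lem:shallow}
Fix a shallow $k$-local architecture with at most $m$ hidden spins, where $k\geq2$. For every smooth map
$t\mapsto\theta(t)$, the rank of $F_{\theta(t)}$ is at most the right-hand side of \eqref{eq:gap}.
\end{lemma}

\begin{proof}
Differentiating in $t$ does not raise the degree of $P_i$ in $v$. By the chain rule,
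$\partial^\alpha\psi(P_i)$ is a sum of terms $\psi^{(l)}(P_i)\,W$, where $1\leq l\leq j$ and $W$ is a
product of $l$ derivatives of $P_i$. Thus $\deg W\leq j(k-1)$. Also
$\deg\partial^\alpha P_0\leq k\leq j(k-1)$. The space in Definition~\ref{def:obstruction} therefore
lies in the span of the products $g\,\pi_C$, where $C\in\cB\sd\cD_{j(k-1)}$ and $g$ is one of the at
most $mj+1$ functions $1$ and $\psi^{(l)}(P_i)$.
\end{proof}

\begin{lemma}[rank of the targets]\label{lem:target}
We have $\max_tR_t(G^\cA)=|\cB\sd\cA^{(j)}|$. Moreover, let $r=|\cA|$ and $K\geq1$. For $t\in[0,1]^r$
outside a set of measure at most $2^{n+1}je^{2r}/K$,
\begin{equation}\label{eq:gamma}
|\psi^{(j)}(Q_t(v))|\geq K^{-j}\quad\text{for all }v.
\end{equation}
\end{lemma}

\begin{proof}
We have $\psi^{(j)}=g_j\circ\tanh$, where $g_1(y)=y$ and $g_{j+1}=(1-y^2)g_j'$. So $g_j$ has degree $j$
and leading coefficient $\pm(j-1)!$. Hence $|g_j(y)|\geq K^{-j}$ for real $y$ outside $j$ intervals of
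length $2/K$. On $[0,1]^r$ we have $|Q_t(v)|\leq r$, so the derivative of $\tanh Q_t(v)$ in
$t_\emptyset$ is at least $e^{-2r}$. Fubini's theorem and a union bound over $v$ give \eqref{eq:gamma}.

Next,
\begin{equation}\label{eq:jets}
\pi_B\cdot\partial_{t_{A_1}}\cdots\partial_{t_{A_j}}G^\cA_t
=\psi^{(j)}(Q_t)\,\pi_{B\sd A_1\sd\cdots\sd A_j}.
\end{equation}
The rank is thus at most $|\cB\sd\cA^{(j)}|$, with equality wherever $\psi^{(j)}(Q_t)$ has no zero. Such
$t$ exist by \eqref{eq:gamma} with large $K$.
\end{proof}

\subsection{From approximations to derivatives}

An approximating system need not depend smoothly on the target, and its weights may diverge as the
error decreases. The next lemma shows that, near most targets, it can be chosen so that derivatives
are approximated too. No bound on $\theta$ enters.

\begin{lemma}[approximation of derivatives]\label{lem:jets}
There is an absolute constant $C$ with the following property. Fix a linear family $G$ with $r$
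parameters, an architecture with $s$ parameters and a translate $I$ of $[0,1]^r$. Let $N=r+s$,
$1\leq j\leq n$, $0<\varepsilon\leq1$ and $K\geq1$, and put
\[
X=\{t\in I:\ \|F_\theta-G_t\|_\infty<\varepsilon\text{ for some }\theta\in\R^s\}.
\]
For every $t\in X$ outside a set of measure at most $(2^nN)^{CN}/K$, there is an analytic map
$\theta(\cdot)$ near $t$ such that, at $t$,
\begin{equation}\label{eq:close}
\|\partial^\alpha(F_{\theta(t)}-G_t)\|_\infty<2^{n+1}K^j\varepsilon\qquad\text{for all }|\alpha|=j.
\end{equation}
\end{lemma}

\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

\begin{theorem}[criterion for arbitrary precision]\label{thm:criterion}
Let $G$ be a $(k,m)$-obstructed linear family and let $t^*$ be generic. Then shallow $k$-local systems
with at most $m$ hidden spins do not approximate $G_{t^*}$ to arbitrary precision.
\end{theorem}

\begin{proof}
All these systems fit the architecture with $\cE_0=\cD_k$ and $\cE_1=\dots=\cE_m=\cD_{k-1}$. Let $Y$ be the
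set of $t$ with $\inf_\theta\|F_\theta-G_t\|_\infty=0$, and suppose that $t^*\in Y$.

Each ratio $e^{F_\theta(v)-G_t(v)}$ is a rational function over $\Q$ of the exponentials of the
coordinates of $t$ and $\theta$. Membership in $Y$ says that for every $\lambda>1$, some $\theta$ puts all
these ratios in $(1/\lambda,\lambda)$. By Tarski--Seidenberg quantifier elimination \cite{BCR}, membership
is determined by the signs of finitely many nonzero rational polynomials in $e^{t_1},\dots,e^{t_r}$. None
of them vanishes at $t^*$, so $Y$ contains a neighbourhood of $t^*$.

Take a test that witnesses \eqref{eq:gap} and a unit cube $I$ centred at $t^*$. Apply
Lemma~\ref{lem:jets} with $K=2^i$ and $\varepsilon=4^{-ij}$ for $i=1,2,\dots$. The exceptional measures
are summable, and the bound in \eqref{eq:close} tends to zero. By the Borel--Cantelli lemma, at almost
every $t\in Y\cap I$ the order-$j$ derivatives of $G$ are jointly a limit of those of shallow families.

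Matrix rank cannot increase in a limit. By Lemma~\ref{lem:shallow}, \eqref{eq:gap} therefore fails on a
set of positive measure. Its failure is the vanishing of certain minors, which are real analytic on
$\R^r$. These minors must then vanish everywhere, contradicting the choice of the test.
\end{proof}

\begin{theorem}[criterion for finite precision]\label{thm:finite}
There is an absolute constant $c>0$ with the following property. Let $G^\cA$ be $(k,m)$-obstructed, let
$0<\varepsilon<1$, and draw $t$ uniformly from $[0,1]^\cA$. With probability at least
$1-\varepsilon^{1/(4n)}$, every shallow $k$-local system $T$ with at most $m$ hidden spins and
$\err(T,G^\cA_t)<\varepsilon$ satisfies
\[
|T|\;\geq\;c\,\frac{\log_2(1/\varepsilon)}{n^2}-|\cA|.
\]
\end{theorem}

\begin{proof}
Fix a witnessing test, and put $r=|\cA|$ and $R=|\cB\sd\cA^{(j)}|\leq2^n$. We claim that for $s\geq1$, the
probability that some such $T$ has size at most $s$ is at most
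\begin{equation}\label{eq:prob}
2^{C'n(r+s)}\,\varepsilon^{1/(2n)},
\end{equation}
with $C'$ absolute. By \eqref{eq:gap} we have $m<2^n$, so each relevant architecture has at most $4^n$
parameters. Put $K=(2^{2n+1}\varepsilon)^{-1/(2n)}$, so that $1/K\leq3\varepsilon^{1/(2n)}$. We may
assume $K\geq1$, as otherwise \eqref{eq:prob} exceeds $1$ for $C'\geq1$.

Fix one architecture. Suppose that it approximates $G^\cA_t$ with error below $\varepsilon$, and that $t$
avoids the exceptional sets of Lemmas~\ref{lem:target} and~\ref{lem:jets}. Divide \eqref{eq:jets} by
$\psi^{(j)}(Q_t)$, and use \eqref{eq:gamma}, \eqref{eq:close} and Lemma~\ref{lem:shallow}. Each of the $R$
orthonormal functions $\pi_C$ with $C\in\cB\sd\cA^{(j)}$ is then within distance
$2^{n+1}K^{2j}\varepsilon\leq2^{-n}$ of a single subspace of dimension at most $R-1$. The squared norms
of their projections onto this subspace sum to at least $R(1-4^{-n})>R-1$. This contradicts Bessel's
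inequality.

Hence one architecture succeeds with probability at most $2^{O(n(r+s))}/K$. An architecture with at most
$s$ parameters is a set of at most $s$ pairs $(i,A)$ out of at most $4^n$, so there are $2^{O(ns)}$ of them.
This proves \eqref{eq:prob}.

Finally take $c=1/(4C')$ and $s=\lfloor c\log_2(1/\varepsilon)/n^2\rfloor-r$. If $s\geq1$, then
\eqref{eq:prob} is at most $\varepsilon^{1/(4n)}$. Otherwise the conclusion follows from $|T|\geq1$.
\end{proof}

\section{Separations between deep and shallow models}\label{sec:depth}

A shallow system of size $s$ may have interactions of order $\log_2s$, and a single hidden spin may carry
more parameters than the whole target. We handle this by choosing shifts $\cB$ that expand much less
under all short monomials than under a few long ones.

\begin{informal}
Shallow systems of any order need size $2^{\Omega(n^{1/3})}$ for one hidden spin coupled to disjoint
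parities (Theorem~\ref{thm:depth}), and for the Ising partition function with generic couplings
(Theorem~\ref{thm:ising}). DBMs approximate both efficiently.
\end{informal}

\subsection{Separation 1: Disjoint parities}

For large $n$, let $\rho=\lfloor n^{1/3}/65\rfloor$ and let $b$ be the largest odd integer not exceeding
$n/\rho$. Then $b\geq65^3\rho^2-2\geq(512\rho)^2$. Let $A_1,\dots,A_\rho\subseteq[n]$ be consecutive
disjoint blocks of size $b$, and put $\cA_n=\{\emptyset,A_1,\dots,A_\rho\}$.

\begin{theorem}[unconditional separation for marginals]\label{thm:depth}
For all sufficiently large $n$ the following hold.
\begin{enumerate}[label=(\alph*)]
\item For every $t$, DBMs of depth $3$ with $O(n)$ hidden spins approximate $q_{\cA_n,t}$ to arbitrary
precision.
\item The family $G^{\cA_n}$ is $(\rho,\lfloor2^{\rho/2}\rfloor)$-obstructed.
\item For every generic $t$, shallow systems of size at most $2^{\rho/2}=2^{\Omega(n^{1/3})}$, with
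arbitrary interaction order and real weights, do not approximate $q_{\cA_n,t}$ to arbitrary precision.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Lemma~\ref{lem:deep} with $L\leq n+\rho+1$.

For (b), take $j=\rho$, and let $\cB$ consist of the subsets of $[n]$ that contain less than half of each
block. Any set can be moved into $\cB$ by complementing it inside some of the blocks. By
Lemma~\ref{lem:target}, the maximal rank of the target is therefore $2^n$.

Let $C\subseteq[n]$ be uniformly random, and put $X_a=\max\{0,\ |C\cap A_a|-(b-1)/2\}$. The $X_a$ are
independent. Each equals $0$ with probability $1/2$, and takes any given positive integer value with
probability at most $2^{-b}\binom b{\lfloor b/2\rfloor}\leq b^{-1/2}$. For $\lambda=1/(16\rho)$ this gives
\[
\mathbb E\,e^{-\lambda X_a}\leq\frac12+\frac1{\lambda\sqrt b}\leq\frac12\Big(1+\frac1{16}\Big).
\]
If $C\in\cB\sd\cD_{\rho(\rho-1)}$, then $\sum_aX_a\leq\rho^2$. Markov's inequality yields
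\[
2^{-n}\,|\cB\sd\cD_{\rho(\rho-1)}|\leq e^{\lambda\rho^2}\,2^{-\rho}e^{\rho/16}
=2^{-\rho}e^{\rho/8}\leq2^{-3\rho/4}.
\]
For large $\rho$ we have $(2^{\rho/2}\rho+1)\,2^{-3\rho/4}<1$, which proves \eqref{eq:gap}.

A system of size at most $2^{\rho/2}$ is $\rho$-local and has at most $2^{\rho/2}$ hidden spins. So (c)
follows from (b) and Theorem~\ref{thm:criterion}.
\end{proof}

\subsection{Separation 2: The Ising reference model}

The target in \cite[Section 4]{RD} has one visible spin $v_{ab}$ for each possible edge of a graph on $n$
vertices. With couplings $J$ it reads
\[
Z_n^J(v)=\sum_{\sigma\in\{-1,+1\}^n}
\exp\Big(-\sum_{a<b}J_{ab}\,\frac{1+v_{ab}}2\,\sigma_a\sigma_b\Big).
\]
In \cite{RD} all couplings equal $1$. The explicit generic couplings $1+\delta\sqrt{p_{ab}}$, with distinct
primes $p_{ab}$, are arbitrarily close to that choice.

\begin{theorem}[unconditional separation for the Ising target]\label{thm:ising}
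Let $J$ be generic. DBMs of depth $3$ with $O(n^2)$ hidden spins approximate $Z^J_n$ to arbitrary precision,
whereas shallow systems need size $2^{\Omega(n^{1/3})}$ to do so.
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:deep}. For the lower bound let $n'=\lfloor n/10\rfloor$, and name some of
the vertices $*,0,1,\dots,n'$. Fix all visible spins to $+1$ except $v_i:=v_{0i}$ for $1\leq i\leq n'$.
Fixing visible spins preserves shallowness and increases neither the order nor the number of hidden
spins. The restricted function $G_J=\log Z_n^J$ is a linear family in all the couplings. By
Theorem~\ref{thm:criterion}, it suffices to show that this family inherits the obstruction of
$G^{\cA_{n'}}$. We may evaluate its rank at any real couplings for this purpose.

Apply Lemma~\ref{lem:deep}(a) to $-hQ_t(\sigma_1,\dots,\sigma_{n'})$. This uses at most $4n'+1$ spins $h,y$,
which we place on unused vertices. Put
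\[
U'=U(\sigma_1,\dots,\sigma_{n'},h,y)
+\sum_{i=1}^{n'}\big(\sigma_i-(1+v_i)\sigma_0\sigma_i\big)-2n'\sigma_0+3n'.
\]
If $\sigma_0=-1$, then $U'\geq2n'$. If $\sigma_0=1$, then $U'=U+\sum_i(1-v_i\sigma_i)$. So $U'\geq0$, with
equality exactly when $\sigma_0=1$, all $\sigma_i=v_i$, and $U=0$.

By global spin-flip symmetry we may fix $\sigma_*=1$, so that couplings to $*$ act as fields. Up to a
constant, $\Lambda U'-\sum_At_Az_A$ is then the Ising Hamiltonian for couplings $J(\Lambda,t)$ that are
affine in $t$. As $\Lambda\to\infty$, the finite sum $\sum\exp(-\Lambda U'+\sum_At_Az_A)$ over the spins
converges to a positive constant times $\cosh Q_t(v)$, together with all its $t$-derivatives. Hence the
order-$j$ $t$-derivatives of $G_{J(\Lambda,t)}$ converge to those of $G_t^{\cA_{n'}}$.

These $t$-derivatives are linear combinations of order-$j$ derivatives in $J$. For each $t$ and large
$\Lambda$ we thus have $R_{J(\Lambda,t)}(G)\geq R_t(G^{\cA_{n'}})$. Theorem~\ref{thm:depth}(b) completes
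the proof.
\end{proof}

\section{The approximation hierarchy of shallow models}\label{sec:order}

At fixed interaction order no shifts are needed, and we take $\cB=\{\emptyset\}$ throughout.

\begin{informal}
One hidden spin of order $k+1$ can be worth exponentially many of order $k$
(Theorem~\ref{thm:hierarchy}). One of a larger constant order can be nearly as expensive as an arbitrary
distribution (Theorem~\ref{thm:full}).
\end{informal}

\begin{theorem}[separation of consecutive orders]\label{thm:hierarchy}
Let $k\geq2$, $n\geq6k$ and $m\leq2^{n/(3k)}/n$. The distribution $q_{\cD_k,t}$ is exactly the marginal of a
shallow $(k+1)$-local system with one hidden spin, and the family $G^{\cD_k}$ is $(k,m)$-obstructed. In
particular, for generic $t$, shallow $k$-local systems with at most $m$ hidden spins and arbitrary real
weights do not approximate $q_{\cD_k,t}$ to arbitrary precision.
\end{theorem}

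\begin{proof}
The Hamiltonian $-hQ_t(v)$ is $(k+1)$-local. Take $j=\lfloor n/(3k)\rfloor\geq2$. By
Lemma~\ref{lem:target} the maximal rank is $|\cD_k^{(j)}|=|\cD_{jk}|$.

For $1\leq i\leq n/3$ we have $\binom ni\geq2\binom n{i-1}$. Summing gives $|\cD_d|>2|\cD_{d-1}|$ for
$1\leq d\leq n/3$, and so $|\cD_{jk}|>2^j|\cD_{j(k-1)}|$. Since $m\leq2^{j+1}/n$ and $j\leq n/6$, we also
have $mj+1\leq2^j/3+1\leq2^j$. This proves \eqref{eq:gap}, and Theorem~\ref{thm:criterion} applies.
\end{proof}

For fixed $k$ the target system has size $O(n^k)$. The efficient approximation reach of shallow models
therefore increases strictly at every order. By Theorem~\ref{thm:depth}, all of these levels miss a target
that DBMs reach.

\begin{theorem}[separation of distant orders]\label{thm:full}
For every $k\geq2$ and $0<\eta<1$ there is a constant $b$ with the following property. For large $n$ there is
an explicit family $\cA$ of $O(n)$ sets of size at most $b$ such that $G^\cA$ is
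$(k,\lfloor2^{(1-\eta)n}\rfloor)$-obstructed. For generic $t$, shallow $k$-local systems thus need more than
$2^{(1-\eta)n}$ hidden spins to approximate $q_{\cA,t}$ to arbitrary precision.
\end{theorem}

\begin{proof}
Let $h_2$ be the binary entropy. Choose $b\geq4k$ with $h_2(2k/b)\leq\eta/2$. Partition $[n]$ into
$j=\lceil n/b\rceil\leq2n/b$ blocks of size at most $b$, and let $\cA$ consist of all subsets of single
blocks. Then $|\cA^{(j)}|=2^n$, while $|\cD_{j(k-1)}|\leq2^{h_2(2k/b)n}\leq2^{\eta n/2}$. So \eqref{eq:gap}
holds for large $n$, and Theorem~\ref{thm:criterion} applies.
\end{proof}

This target is the marginal of a $(b+1)$-local system of size $O(n)$ with one hidden spin. The factor
$1-\eta$ in the exponent cannot be replaced by a constant above $1$, because RBMs with $2^n+1$ hidden spins
are universal approximators \cite{LB}.

\section{Conclusion and outlook}\label{sec:end}

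\subsection{Summary of results}

For approximation to arbitrary precision, the ordering of models proposed in \cite{RD} holds without
assumptions. Shallow models form a strict hierarchy with exponential gaps, and they remain below DBMs even
when their order grows. Theorem~\ref{thm:finite} applies to the families in Theorems~\ref{thm:depth},
\ref{thm:hierarchy} and~\ref{thm:full}. For random weights, and fixed $k$ in the latter two, these
separations are therefore superpolynomial as soon as $\log(1/\varepsilon)$ is.

\subsection{Outlook}

\paragraph{What happens at fixed error?}
Our argument extracts derivatives from highly accurate approximations. It gives no information at constant
error, or about effective energies, which are piecewise linear in the weights.

\paragraph{Are generic weights necessary?}
The homogeneous Ising target of \cite{RD} is a non-generic point of the family in
Theorem~\ref{thm:ising}. We do not obtain an unconditional bound at that point.

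\paragraph{Can depth save $2^{\Omega(n)}$ against all orders at once?}
It does so against each fixed order, by Theorem~\ref{thm:full} and Lemma~\ref{lem:deep}. For unrestricted
order we reach only the exponent $n^{1/3}$.

\appendix
\section{Proof of Lemma~\ref{lem:jets}}\label{app}

Call $t$ \emph{good} if an analytic map satisfying \eqref{eq:close} exists near it. The good points form an
open set. Let $X_M\subseteq X$ be the set of $t$ that have a witness $\theta\in[-M,M]^s$. The sets $X_M$
increase to $X$, so it suffices to bound the measure of the points of $X_M$ that are not good, uniformly in
$M$. Write $E_v(t,\theta)=F_\theta(v)-G_t(v)$.

\paragraph{Step 1: Selecting the weights.}
Choose $\mu>0$ with $2\mu s\cosh M\leq\varepsilon^2$. For $\xi\in[-\mu,\mu]^s$ define
\[
\Phi(t,\theta)=\sum_v\big(\cosh E_v(t,\theta)-1\big)+\sum_{i=1}^s\big(\mu\cosh\theta_i-\xi_i\theta_i\big).
\]
The second sum is nonnegative, tends to infinity with $\|\theta\|$, and is at most $\varepsilon^2$ on
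$[-M,M]^s$. So $\Phi(t,\cdot)$ attains its minimum. For $t\in X_M$ this minimum is at most
$2^{n+1}\varepsilon^2$, because $\cosh x-1\leq x^2$ for $|x|\leq1$. Since $\cosh x-1\geq x^2/2$, each minimizer
then satisfies
\begin{equation}\label{eq:start}
|E_v|\leq\varepsilon_1:=2^{n/2+1}\varepsilon\qquad\text{for all }v.
\end{equation}

The critical points in $\theta$ solve $\nabla_\theta\Phi|_{\xi=0}=\xi$. By Sard's theorem, for each $t$ and
almost every $\xi$ they all have invertible Hessian. The set of pairs $(t,\xi)$ where this fails is
$\sigma$-compact. By Fubini's theorem we can thus fix $\xi$ so that it fails only for a null set of $t$. Let
\[
\mathcal Z=\{(t,\theta):\ \nabla_\theta\Phi=0,\ \det\nabla_\theta^2\Phi\neq0\}.
\]
By the implicit function theorem, $\mathcal Z$ is locally the graph of an analytic map $\theta(t)$. Let $D_a$
denote differentiation in $t_a$ along $\mathcal Z$.

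\paragraph{Step 2: Bounding degrees.}
Let $x_1,\dots,x_N$ be the exponentials of the coordinates of $(t,\theta)$. A partial derivative in $t$ or
$\theta$ acts as $x_i\,\partial/\partial x_i$, so it does not raise the degree of a polynomial in $x$.

Both $e^{F_\theta(v)}$ and $e^{G_t(v)}$ are Laurent polynomials in $x$ with positive coefficients and exponents
in $\{-1,0,1\}$. Hence $e^{E_v}=f_v/g_v$ for polynomials $f_v,g_v$ of degree at most $2N$ that are positive
for positive $x$. Put $g=x_1\cdots x_N\prod_vf_vg_v$. The first partial derivatives of $E_v$, and the first
and second partial derivatives of $\Phi$, all have the form $p/g^3$. Here $p$ and $g^3$ have degree at most
$d=O(2^nN)$.

Let $w=g^3\det(g^3\nabla_\theta^2\Phi)$. This polynomial has degree at most $d'=(s+1)d$ and has no zero on
$\mathcal Z$. Implicit differentiation and Cramer's rule give
\[
D_a=\frac1w\sum_{i=1}^Np_{a,i}\,\partial_i,\qquad D_aE_v=\frac{\tilde p_{a,v}}w,
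\]
with numerators of degree at most $d'$, where the $\partial_i$ are the partial derivatives in $(t,\theta)$.
Moreover $D_a(p/w^l)=p'/w^{l+2}$ with $\deg p'\leq\deg p+2d'$. So each iterated derivative of $E_v$ along
$\mathcal Z$ of order between $1$ and $j$ is a quotient of polynomials of degree at most
$\Delta:=2nd'=(2^nN)^{O(1)}$, whose denominator has no zero on $\mathcal Z$.

\paragraph{Step 3: Small functions are rarely steep.}
Let $\varphi$ be $E_v$ or one of these derivatives. Fix $a$ and $\lambda>0$, and put
\[
W=\{(t,\theta)\in\mathcal Z:\ |\varphi|\leq\lambda,\ |D_a\varphi|>K\lambda\}.
\]
The projection of $W$ to $t$ is $\sigma$-compact. We claim that it meets $I$ in measure at most
$2\Delta^{s+1}/K$.

Fix all coordinates of $t$ except $t_a$. The resulting slice of $\mathcal Z$ is a one-dimensional manifold
with local coordinate $t_a$. Let $W'$ be the corresponding slice of $W$. A point of $W'$ with $\varphi=y$
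solves the $s+1$ equations $\nabla_\theta\Phi=0$, $\varphi=y$ in the unknowns $(t_a,\theta)$. Their Jacobian
there is $\pm\det(\nabla_\theta^2\Phi)\,D_a\varphi\neq0$.

After clearing denominators, these are polynomial equations in $x$ of degree at most $\Delta$. (For
$\varphi=E_v$ the last one is $f_v=e^yg_v$.) B\'ezout's inequality bounds the number of solutions with nonzero
Jacobian by the product of the degrees \cite[Section 11.5]{BCR}, hence by $\Delta^{s+1}$. By the area formula,
the projection of $W'$ to $t_a$ has length at most
\[
\int_{W'}|dt_a|\leq\frac1{K\lambda}\int_{W'}|d\varphi|
=\frac1{K\lambda}\int_{-\lambda}^{\lambda}\#\big(W'\cap\varphi^{-1}(y)\big)\,dy
\leq\frac{2\Delta^{s+1}}K.
\]
Integrating over the other coordinates proves the claim.

\paragraph{Step 4: Conclusion.}
Apply Step 3 to every $v$, every $a$ and every derivative $\varphi$ of $E_v$ of order $0\leq l<j$, with
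$\lambda=K^l\varepsilon_1$. Since $r^j\leq2^{nN}$, the resulting projections have total measure in $I$ at most
\[
2^n\,j\,r^j\cdot\frac{2\Delta^{s+1}}K\leq\frac{(2^nN)^{CN}}K,
\]
which does not depend on $M$.

Let $t\in X_M$ avoid these projections and the null set of Step 1, and let $\theta$ minimize $\Phi(t,\cdot)$.
Then $(t,\theta)\in\mathcal Z$. Starting from \eqref{eq:start}, induction on $l$ shows that at this point all
derivatives of $E_v$ along $\mathcal Z$ of order $l\leq j$ are at most $K^l\varepsilon_1$ in absolute value.
As $\varepsilon_1<2^{n+1}\varepsilon$, the local branch of $\mathcal Z$ satisfies \eqref{eq:close}, so $t$ is
good. \qed

\end{document}
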